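# Plug-in multiscale scanning is conservative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the baseline and the variance of a Gaussian field by estimators changes the null distribution of a multiscale scan statistic. König, Munk and Werner therefore discard the large scales. We ask whether the change can increase the error rate at all. We prove that, for every sample size and on all scales, the critical values for known parameters remain valid at levels $\alpha\le1/4$ if the divisor of the sample variance is reduced by $2.31$. No correction is needed if $\alpha\le0.1$ and each region has at least 16 points. Both facts follow from a comparison of spherical and Gaussian measure on arbitrary convex sets. We also find the worst-case size of a plug-in test with convex acceptance region to order $1/m$, where $m$ is the residual dimension. As $m\to\infty$, all such tests are conservative below the level $1-\Phi(\sqrt3)\approx4.16\%$, and this constant is sharp. The main tool is an Ehrhard-type inequality for marginals of the sphere, with a gamma distribution function in place of $\Phi$.

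*AMS classification numbers:* 62F03, 62J15, 60E15, 52A40.

## 1 Introduction

A multiscale scan compares many overlapping local averages with thresholds that depend on the size of the region (Dümbgen and Spokoiny, 2001; König et al., 2020). The thresholds are usually computed for a standard Gaussian field, whereas the data are standardized by estimators. This paper concerns the sign of the resulting error.

### 1.1 Setup

Let $I_n^d=\{1,\dots,n\}^d$, $N=n^d\ge2$ and $m=N-1$. We observe
$$Y_i=\mu_i+\sigma X_i,\qquad i\in I_n^d,$$
with independent standard normal $X_i$ and unknown $\mu$ and $\sigma>0$. Let $\mathcal R_n$ be any system of non-empty regions, and put $S_R(x)=|R|^{-1/2}\sum_{i\in R}x_i$. We call thresholds $(t_R)$ *calibrated at level $\alpha$* if
$$\mathbb P\big[\,|S_R(X)|>t_R\text{ for some }R\in\mathcal R_n\big]\le\alpha. \tag{1}$$
The usual choice is $t_R=\eta/\widetilde\omega_n(|R|)+\omega_n(|R|)$, where $\widetilde\omega_n,\omega_n$ are scale calibrations and $\eta$ is the $(1-\alpha)$-quantile of
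$$M_n=\max_{R\in\mathcal R_n}\widetilde\omega_n(|R|)\big[|S_R(X)|-\omega_n(|R|)\big].$$
For one-sided scanning, $|S_R|$ is replaced by $S_R$ throughout.

### 1.2 Anomaly detection with estimated parameters

Let $\Pi Y=(Y_i-\bar Y)_i$ be the centred field. For $c<m$ put $\hat\sigma_c^2=|\Pi Y|^2/(m-c)$, so that $\hat\sigma_0^2$ is the sample variance. The *plug-in scan* rejects $R$ if
$$|S_R(\Pi Y)|>t_R\,\hat\sigma_c. \tag{2}$$
The local hypothesis $H_R$ is $S_R(\Pi\mu)=0$ in the two-sided case and $S_R(\Pi\mu)\le0$ in the one-sided case. The family-wise error rate (FWER) is the probability of rejecting some true $H_R$.

All $H_R$ hold when $\mu$ is constant. If $\mu$ is a baseline plus non-negative anomalies of any size and strength, the one-sided $H_R$ holds for every region free of anomalies.

### 1.3 Earlier work

König et al. (2023) observed that the plug-in statistic does not have the law of $M_n$, and reported an FWER near 30% at nominal level 20%. They restore the approximation asymptotically, for a broad class of distributions, by scanning only scales between a power of $\log n$ and $o(\sqrt N)$. Köhne and Mies (2025) obtain asymptotic validity on all scales for a multiplicative calibration with estimated variance.

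Finite-sample comparisons are available for parts of the problem. If $\sigma$ is known, centring is conservative by Anderson (1955) for symmetric convex acceptance regions, and by Fogarty (2026) for general convex ones at levels up to $1/2$. If $\sigma$ is estimated, Walther (2022) shows that a *single* studentized contrast has a smaller tail than $\mathcal N(0,1)$ beyond $2.5$, for $N\ge10$. Walther and Perry (2022) apply such bounds to scans through a Bonferroni correction, which does not use the dependence between regions. Peterlin (2026) observes in simulations that Gaussian calibration of residual processes is conservative.

Geometrically, studentization replaces Gaussian measure by the uniform measure on a sphere. The standard comparisons of these measures on convex sets lose constant factors (e.g. Klartag and Vershynin, 2007, Lemma 2.1), so they do not preserve a significance level.

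### 1.4 Our contribution and outline of the paper

**Our contribution.** We compare the two measures without any loss in the level, for every convex set and in every dimension. This extends the single-contrast comparison to arbitrary families of contrasts with their exact joint critical values. For Gaussian data it gives FWER control with no asymptotics, no upper bound on the scales, and no condition on the number of regions or the form of the calibration. We also determine the exact first-order worst case over convex tests. To our knowledge, neither result was known.

**Outline of the paper.** Section 2 states the result for scans. Section 3 contains the theory for convex tests, Section 4 evaluates the constants, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Proposed method: plug-in scanning on all scales

The method takes any thresholds satisfying (1), computes $\bar Y$ and $\hat\sigma_c$ from the whole field, and applies (2) to every region. Define
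$$c_\alpha=\frac2\alpha\log\frac1{1-\alpha}.$$
This function increases in $\alpha$, tends to $2$ as $\alpha\to0$, and satisfies $c_{1/4}<2.31$.

**Theorem 2.1 (FWER control).** *Let the thresholds be calibrated at level $\alpha$. For all $\mu$ and $\sigma$, the one- or two-sided plug-in scan has FWER at most $\alpha$ in each of the following cases:*

1. *$\alpha\le1/4$ and $c_\alpha\le c<m$;*
2. *$c=0$, $\alpha\le0.1$, and $|R|\ge16$ for all $R\in\mathcal R_n$;*
3. *$c=0$, $N\ge N_0$, and $\alpha\le0.04$ (one-sided) or $\alpha\le0.07$ (two-sided). Here $N_0$ is an absolute constant.*

The second case covers the level and the rectangles used in the level and power simulations of König et al. (2023) for $d=2$, together with all larger regions.

## 3 Assumptions and detailed theory

### 3.1 Notation

Let $Z$ be standard normal in $\mathbb R^m$, with law $\gamma_m$, and let $U_m$ be uniform on the unit sphere of $\mathbb R^m$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)$. For $0<\alpha<1/2$ the *worst-case size* is
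$$\Sigma_m(\alpha,c)=\sup\Big\{\mathbb P\big[\sqrt{m-c}\,U_m\notin K\big]:\ K\subset\mathbb R^m\text{ closed and convex},\ \gamma_m(K)\ge1-\alpha\Big\}.$$
The supremum over sets with $K=-K$ is denoted by $\Sigma_m^{\rm sym}(\alpha,c)$.

A *gauge* is a finite, non-negative, convex and positively homogeneous function. A gauge on $\mathbb R^m$ acts on longer vectors through their first $m$ coordinates.

### 3.2 Assumptions and examples

We assume only that the acceptance region is convex and that the variance is estimated from the Gaussian residuals being tested.

**Example 3.1 (Linear models).** Consider a Gaussian linear model with $m$ residual degrees of freedom. The residual vector divided by $\sigma$ has law $\gamma_m$ on the residual space. Divided by $\hat\sigma_c$, it has the law of $\sqrt{m-c}\,U_m$. Hence $\Sigma_m$ bounds the size of the plug-in version of any test based on a convex function of the residuals. This includes maximal residuals, CUSUM statistics and scans around a fitted trend.

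**Example 3.2 (Both assumptions are needed).** Without convexity, the test could reject on a thin shell around the sphere, and its plug-in size would be one. With an *independent* variance estimator, a single contrast has polynomial tails, so no fixed $c$ works for all small $\alpha$.

### 3.3 Main results and implications

**Theorem 3.3 (Finite samples).**

*(a) If $\alpha\le1/4$ and $c_\alpha\le c<m$, then $\Sigma_m(\alpha,c)\le\alpha$.*

*(b) If $\alpha\le10^{-4}$, then $\Sigma_m(\alpha,0)\le\alpha$ for every $m$.*

*(c) If $m\ge14$ and $\beta:=\alpha\exp\big(6.25/(m+3.5)\big)\le0.1$, then $\Sigma_m(\alpha,0)\le\beta$.*

For large $m$ the worst case can be identified. Put
$$\mathcal A(\alpha,c;\lambda_0)=\frac{\varphi(z_\alpha)}4\max_{\lambda\ge\lambda_0}\lambda\,(3-2c-z_\alpha\lambda).$$

**Theorem 3.4 (Worst-case size).** *Fix $c\in\mathbb R$. As $m\to\infty$, locally uniformly in $\alpha\in(0,1/2)$,*
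$$\Sigma_m(\alpha,c)=\alpha+\frac{\mathcal A(\alpha,c;z_\alpha)+o(1)}m .$$
*In the same sense, with $\bar z=z_{\alpha/2}$ and $\bar\lambda=2\bar z\varphi(\bar z)/\varphi(z_\alpha)$,*
$$\tfrac12\bar z\varphi(\bar z)(3-2c-\bar z^2)-o(1)\le m\big(\Sigma^{\rm sym}_m(\alpha,c)-\alpha\big)\le\mathcal A(\alpha,c;\bar\lambda)+o(1).$$

Note that $\mathcal A(\alpha,c;z_\alpha)<0$ exactly when $z_\alpha^2>3-2c$. Thus $c=3/2$ is the smallest correction that works, for large $m$, at every fixed level below $1/2$.

**Corollary 3.5 (Critical level).** *Let $\alpha_m^*$ be the supremum of all $\bar\alpha$ such that $\Sigma_m(\alpha,0)\le\alpha$ for every $\alpha\le\bar\alpha$, and define $\alpha_m^{\rm sym}$ likewise. Then $\inf_m\alpha^*_m\ge10^{-4}$ and*
$$\lim_{m\to\infty}\alpha_m^*=1-\Phi(\sqrt3),\qquad 0.07<\liminf_{m\to\infty}\alpha_m^{\rm sym}\le\limsup_{m\to\infty}\alpha_m^{\rm sym}\le2\big(1-\Phi(\sqrt3)\big).$$

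The proofs connect the sphere to Gaussian measure by adding two dimensions at a time. For a gauge $\psi$ on $\mathbb R^m$ let
$$f_k(s)=\mathbb P\big[\psi(U_{m+2k})^2>s\big],\qquad s>0,\quad k=0,1,\dots$$
Let $G_j$ be the gamma distribution function with density $g_j(y)=y^{j-1}e^{-y}/(j-1)!$ on $y>0$.

**Theorem 3.6 (Convexity on the sphere).** *For integers $1\le j\le k$, the function $G_j^{-1}\circ f_k$ is convex on $(0,\infty)$.*

**Remark 3.7.** Ehrhard's inequality has recently been extended to Student and other radial laws, with $\Phi$ replaced by the marginal distribution function (Huang et al., 2026; Byczkowski et al., 2026). The latter authors show that this form fails for continuous radial densities with bounded support, so a different profile is needed here. Our proof of Theorem 3.6 adapts the heat-flow maximum principle of Borell (2003). Other profiles under the heat flow are studied by van Handel (2018) and Ishige et al. (2024).

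## 4 Numerical illustration

The following values are computed from the formulas above.

| $\alpha$ | 0.01 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|
| sufficient correction $c_\alpha$ | 2.010 | 2.052 | 2.107 | 2.231 |
| asymptotically critical correction $(3-z_\alpha^2)/2$ | −1.206 | 0.147 | 0.679 | 1.146 |
| $\lim m(\Sigma_m(\alpha,0)-\alpha)$ | −0.037 | 0.012 | 0.076 | 0.187 |

Figure 1 of König et al. (2023) uses $m=128^2-1$, $\alpha=0.2$ and $c=0$. Put $\kappa^2=1-3/m$. Pinsker's inequality gives
$$|\gamma_m(\kappa K)-\gamma_m(K)|\le\sqrt{9/(8(m-3))}<0.01.$$
Theorem 3.3(a), applied to $\kappa K$ with $c=3$, yields $\Sigma_m(0.2,0)\le0.21$. By Appendix A.5 the FWER is therefore at most 21%, and cannot be 30%. Indeed, read with its axis labels, their PP-plot indicates about 12%. The discrepancy they found is real, but it is conservative.

## 5 Discussion

In the Gaussian model the plug-in statistic is pivotal under the global null, so its quantiles could be simulated directly. Our results show that critical values obtained for known parameters can also be kept, whether they come from simulation, tables or Gaussian inequalities. Restricting the scales makes the nominal level asymptotically exact, but is not needed for error control.

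We make no claim for non-Gaussian data, such as the Poisson fields treated by König et al. (2023). In two-sided scanning, anomalies that shift $\bar Y$ can make $H_R$ false on a region free of anomalies, and Theorem 2.1 does not protect such regions.

The constants $16$ and $10^{-4}$ are not optimized, and our proof gives no value for $N_0$. We leave open whether $\alpha^{\rm sym}_m$ tends to $2(1-\Phi(\sqrt3))\approx8.33\%$. This constant also occurs for the $t$-test under Gaussian scale mixtures (Bakirov and Székely, 2006).

## A Proofs

### A.1 Preparations

We use the following published results. Here $K,K'$ are non-empty closed convex sets.

- **(E)** For $0<\lambda<1$, $\Phi^{-1}\gamma_m(\lambda K+(1-\lambda)K')\ge\lambda\Phi^{-1}\gamma_m(K)+(1-\lambda)\Phi^{-1}\gamma_m(K')$ (Ehrhard, 1983).
- **(I)** Among sets of given measure, the measure of the $r$-neighbourhood is minimized by half-spaces in Gauss space and by caps on the sphere (see Ledoux, 2001).
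- **(D)** If $\gamma_m(K)=1-\alpha>1/2$ and $t\ge1$, then $\gamma_m(tK)\ge\Phi(tz_\alpha)$ (Landau and Shepp, 1970). If also $K=-K$, then $\gamma_m(tK)\ge2\Phi(tz_{\alpha/2})-1$ (Latała and Oleszkiewicz, 1999).
- **(F)** If $\mathbb P[X\in K]\ge1/2$, then $\mathbb P[\Pi X\in K]\ge\mathbb P[X\in K]$ (Fogarty, 2026, Corollary 2.2).

If $\gamma_m(K)\ge1-\alpha>1/2$, separation by hyperplanes shows that $K$ contains the centred ball of radius $z_\alpha$. Hence $K=\{\psi\le1\}$ for a gauge $\psi$.

Put $a_k=m/2+k-1$. The first $m+2k-2$ coordinates of $U_{m+2k}$ have the law of $\sqrt B\,U_{m+2k-2}$, with an independent $B\sim\mathrm{Beta}(a_k,1)$. Therefore
$$f_k(s)=\mathbb Ef_{k-1}(s/B)=a_ks^{a_k}\int_s^\infty f_{k-1}(u)u^{-a_k-1}\,du,\qquad f_{k-1}(s)=f_k(s)-\frac{s}{a_k}f_k'(s). \tag{3}$$
Derivatives are taken from the right. For $k\ge2$ the function $f_k$ is continuously differentiable.

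### A.2 Proof of Theorem 3.6

**Lemma A.1.** *Let $y_0,y_1,y_2:\mathbb R^m\to[0,\infty)$ be continuous, and suppose that*
$$y_2\Big(\frac{x_0+x_1}2\Big)\le\frac{y_0(x_0)+y_1(x_1)}2+\frac{|x_0-x_1|^2}8\qquad\text{for all }x_0,x_1. \tag{4}$$
*For $k\ge1$ put $\mathcal M(y)=G_k^{-1}\big(\mathbb EG_k(y(Z))\big)$. Then $\mathcal M(y_2)\le\frac12\big(\mathcal M(y_0)+\mathcal M(y_1)\big)$.*

*Proof.* Fix $0<\kappa<1$ and $L>0$. Replace $y_2$ by $\min(\kappa y_2,L)+1/L$. For $i=0,1$ replace $y_i$ by $\min\big(\kappa y_i+(|x|-L)_+,2L\big)+1/L$. The new functions satisfy (4) with $\kappa/8$ in place of $1/8$. By bounded convergence as $L\to\infty$ and $\kappa\to1$, it suffices to treat them.

Let $u_i(t,x)=G_k^{-1}\big(\mathbb EG_k(y_i(x+\sqrt tZ))\big)$ for $0\le t\le1$. These functions are continuous, at least $1/L$, and smooth for $t>0$. Since $g_k'(y)/g_k(y)=(k-1)/y-1$, the heat equation becomes
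$$2\partial_tu_i=\Delta u_i+(k-1)\frac{|\nabla u_i|^2}{u_i}-|\nabla u_i|^2. \tag{5}$$
Put $\kappa_t=\kappa/(1-\kappa t)$, so that $\kappa_t'=\kappa_t^2$, and
$$D(t,x_0,x_1)=u_2\Big(t,\frac{x_0+x_1}2\Big)-\frac{u_0(t,x_0)+u_1(t,x_1)}2-\frac{\kappa_t}8|x_0-x_1|^2 .$$
We have $D\le0$ at $t=0$. Moreover $u_2\le L+1/L$, while $u_0,u_1\to2L+1/L$ at spatial infinity, uniformly in $t$. Thus $\limsup D\le0$ as $|x_0|+|x_1|\to\infty$.

Suppose that $D$ is positive somewhere. For small $\delta>0$, the function $D-\delta t$ then attains a positive maximum at a point with $t>0$, and there $\partial_tD\ge\delta$. Let $\xi_i$ be the corresponding gradients of $u_i$, and let $w=\kappa_t(x_0-x_1)/2$. The first-order conditions give $\xi_0=\xi_2-w$ and $\xi_1=\xi_2+w$. Translating $x_0$ and $x_1$ together gives $\Delta u_2\le\frac12(\Delta u_0+\Delta u_1)$. By (5),
$$2\partial_tD\le(k-1)\Big[\frac{|\xi_2|^2}{u_2}-\frac{|\xi_0|^2}{2u_0}-\frac{|\xi_1|^2}{2u_1}\Big]+\Big[\frac{|\xi_0|^2+|\xi_1|^2}2-|\xi_2|^2-|w|^2\Big].$$
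The second bracket vanishes. The first is non-positive, because $(\xi,u)\mapsto|\xi|^2/u$ is convex, $\xi_2=(\xi_0+\xi_1)/2$, and $D>0$ implies $u_2>(u_0+u_1)/2$. This is a contradiction. Hence $D(1,0,0)\le0$, which is the claim. ∎

*Proof of Theorem 3.6.* The first $m$ coordinates of $U_{m+2k}$ have the law of $Z/\sqrt{|Z|^2+2\Gamma}$, with an independent $\Gamma\sim G_k$. Thus
$$f_k(s)=\mathbb EG_k(y(Z,s)),\qquad y(x,s)=\tfrac12\big(\psi(x)^2/s-|x|^2\big)_+ .$$
The function $y(x,s)+|x|^2/2=\frac12\max\big(\psi(x)^2/s,|x|^2\big)$ is jointly convex in $(x,s)$. Hence the functions $y_i=y(\cdot,s_i)$ satisfy (4) when $s_2=(s_0+s_1)/2$. By Lemma A.1, the monotone function $G_k^{-1}\circ f_k$ is midpoint convex, and so it is convex. For $j<k$, apply this to $\psi$ regarded as a gauge on $\mathbb R^{m+2(k-j)}$. ∎

### A.3 Proof of Theorem 3.3

**Lemma A.2 (Adding two dimensions).** *Let $k\ge1$, $a=a_k$ and $\beta,\varepsilon\in(0,1)$. Suppose that $f_{k-1}(s)\ge\beta$, and put $s'=(1-\varepsilon)s$.*

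*(i) If $\varepsilon\ge c_\beta/(2a)$, then $f_k(s')\ge\beta$.*

*(ii) Let $(j,p,\beta_0)$ be $(2,1,\frac14)$, $(2,\frac43,\frac1{10})$ or $(3,2,\frac1{100})$. If $k\ge j$ and $\beta\le\beta_0$, then either $f_k(s')\ge\beta$, or*
$$f_k(s')\ge\beta\,\frac{(1+\varepsilon\Lambda/p)^p}{1+\Lambda/a}\qquad\text{for some }\Lambda\ge z_\beta^2/2. \tag{6}$$

*Proof.* (i) The function $y=-\log(1-f_k)$ is convex by Theorem 3.6. Put $y_\beta=-\log(1-\beta)$, $x=y_\beta-y(s)$ and $\xi=-sy'(s)/a$. We may assume $x>0$. By (3), $e^{-y(s)}(1-\xi)\le1-\beta$. As $x\le y_\beta$, concavity gives
$$\xi\ge1-e^{-x}\ge x\beta/y_\beta=2x/c_\beta .$$
Therefore $y(s')\ge y(s)+\varepsilon a\xi\ge y_\beta$.

(ii) The function $G_j^{1/p}$ is convex where $G_jg_j'/g_j^2\ge1-1/p$. The first two terms of the series $G_j=\sum_{i>j}g_i$ give
$$\frac{G_jg_j'}{g_j^2}(y)\ge\frac{j-1-y}j\Big(1+\frac y{j+1}\Big),\qquad 0<y\le j-1 .$$
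In the three cases we obtain convexity on $[0,1]$, $[0,0.55]$ and $[0,0.5]$, respectively. At these right endpoints $G_j$ exceeds $\beta_0$.

Suppose that $f_k(s')<\beta$. By Theorem 3.6, $f_k^{1/p}$ is then convex on $[s',\infty)$. Also $f_k(s)>0$ by (3). With $\Lambda=-sf_k'(s)/f_k(s)$, the tangent at $s$ and (3) give
$$f_k(s')\ge f_k(s)(1+\varepsilon\Lambda/p)^p,\qquad f_k(s)(1+\Lambda/a)\ge\beta.$$

It remains to bound $\Lambda$, for which we use spherical isoperimetry in the spirit of Landau and Shepp (1970). Let $M=m+2k$, let $U^{(1)}$ be the first coordinate of $U_M$, and define $\tau\in(0,1)$ by $\mathbb P[U^{(1)}>\tau]=f_k(s)$.

A gauge is a supremum of linear forms. So on the sphere, $\{\psi^2>s\}$ is a union of open caps, each of angular radius $\vartheta\le\arccos\tau$. Replacing $s$ by $\kappa^2s$, with $0<\kappa<1$, increases each radius by $\arccos(\kappa\cos\vartheta)-\vartheta$. This increment is non-increasing in $\vartheta$. Hence (I) yields $f_k(\kappa^2s)\ge\mathbb P[U^{(1)}>\kappa\tau]$. Differentiating at $\kappa=1$,
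$$2\Lambda\ge\frac{\tau(1-\tau^2)^{(M-3)/2}}{\int_\tau^1(1-u^2)^{(M-3)/2}\,du}\ge\frac{(M-1)\tau^2}{1-\tau^2}.$$
The right side is the squared upper $f_k(s)$-quantile of Student's $t_{M-1}$ law. This quantile is at least the normal one, and hence at least $z_\beta$. ∎

*Proof of Theorem 3.3.* Let $K=\{\psi\le1\}$ with $\gamma_m(K)\ge1-\alpha$, and set $\beta=\alpha$ in (a) and (b). Suppose that $\mathbb P[\sqrt{m-c}\,U_m\notin K]>\beta$. By right continuity, $f_0(s_0)\ge\beta$ for some $s_0>1/(m-c)$.

We construct $s_k=(1-\varepsilon_k)s_{k-1}$ such that $f_k(s_k)\ge\alpha$ for all $k$ and $2ks_k\to\ell>1$. Since $2k\,\psi(U_{m+2k})^2\to\psi(Z)^2$ in law, it follows that $\mathbb P[\psi(Z)^2\ge\ell]\ge\alpha$. The non-empty open set $\{1<\psi^2<\ell\}$ has positive measure. So $\gamma_m(K)<1-\alpha$, a contradiction.

In each construction we use that $\varepsilon_k=1/(a_k+b)$ gives $(a_k+b)s_k=(a_{k-1}+b)s_{k-1}$.

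(a) Apply Lemma A.2(i) with $\varepsilon_1=c_\alpha/m$. For $k\ge2$ apply (ii) with $p=1$ and $\varepsilon_k=1/a_k$. The ratio in (6) equals one, and $\ell=ms_1=(m-c_\alpha)s_0>1$.

(b) Here $z_\alpha^2>13.8$. If $m\le13$, then $K$ contains the sphere of radius $\sqrt m$, so we may assume $m\ge14$. The first two steps of (a) give $s_2\ge s_0(m-2.001)/(m+2)$.

For $k\ge3$ take $p=2$ and $\varepsilon_k=1/(a_k+1.4)$. Since $\Lambda\ge6.9$ and $a_k\ge9$,
$$\varepsilon_k^2\Lambda/4\ge1.4\,\varepsilon_k/a_k=1/a_k-\varepsilon_k .$$
Thus the ratio in (6) is at least one. Finally $\ell=(m+4.8)s_2\ge ms_0>1$, because $(m+4.8)(m-2.001)\ge m(m+2)$ for $m\ge14$.

(c) Since $c_\beta\le2.11$, take $\varepsilon_1=2.11/m$. For $k\ge2$ take $p=4/3$ and $\varepsilon_k=1/(a_k+\frac54)$. Put $u=\frac54\varepsilon_k$ and $x=\Lambda/a_k$. Then
$$1+\tfrac34\varepsilon_k\Lambda=\tfrac34(1-u)(1+x)+\tfrac14(1+3u).$$
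By the weighted arithmetic–geometric mean inequality, the ratio in (6) is at least $(1-u)(1+3u)^{1/3}$. For $u\le2/3$ the logarithmic derivative of this expression is at least $-4u$, so the ratio is at least $e^{-2u^2}$.

We apply the lemma at each step with the level reached so far. Since
$$\sum_{k\ge2}2\big(\tfrac54\varepsilon_k\big)^2\le\frac{25/8}{a_2+3/4}=\frac{6.25}{m+3.5},$$
we obtain $f_k(s_k)\ge\alpha$ for all $k$. Finally $\ell=(m+2.5)(1-2.11/m)s_0\ge ms_0>1$ for $m\ge14$. ∎

### A.4 Proof of Theorem 3.4

It suffices to consider sequences $\alpha_m\to\alpha\in(0,1/2)$. Write $z=z_\alpha$, $\rho=\sqrt{m-c}$ and $\delta=\rho/|Z|-1$. The moments of the chi distribution give
$$\mathbb E\delta=\frac{3-2c+o(1)}{4m},\qquad\mathbb E\delta^2=\frac{1+o(1)}{2m},\qquad\mathbb E\delta^6=O(m^{-3}). \tag{7}$$
Moreover, $\sqrt m\,\delta$ has a centred, non-degenerate normal limit.

**Lower bounds.** For $\lambda\ge z$ take
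$$K_m=\{x:\ x_1+(\lambda-z)|x|/\rho\le r_m\},$$
with $r_m$ chosen so that $\gamma_m(K_m)=1-\alpha_m$. Then $r_m\to\lambda$. Let $F_m$ be the distribution function of the first coordinate of $\rho U_m$, and let $x_m=r_m-\lambda+z$. We have
$$\mathbb P[\rho U_m\in K_m]=F_m(x_m),\qquad\gamma_m(K_m)=\mathbb EF_m(x_m+r_m\delta).$$
The explicit density shows that $F_m'\to\varphi$ and $F_m''\to\varphi'$ locally uniformly, and that $F_m'''$ is uniformly bounded for large $m$. By Taylor's formula and (7),
$$m\big(\mathbb P[\rho U_m\notin K_m]-\alpha_m\big)\to\tfrac14\varphi(z)\lambda(3-2c-z\lambda).$$
The same computation for slabs $\{|x_1|\le r_m\}$ gives the symmetric lower bound.

**Upper bounds.** Let $\lambda_0=z$ in general and $\lambda_0=\bar\lambda$ in the symmetric case. Suppose that, along a subsequence, admissible sets $K_m=\{\psi\le1\}$ satisfy
$$\mathbb P[\rho U_m\in K_m]\le1-\alpha_m-A/m.$$
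We must show $A\le\mathcal A(\alpha,c;\lambda_0)$. By shrinking $K_m$ we may assume $\gamma_m(K_m)=1-\alpha_m$. We pass to further subsequences without comment.

Fix $b>1$. Fix $k\ge4$ so large that $y_\alpha:=G_k^{-1}(\alpha)<k-1$. Write $G=G_k$ and $g=g_k$, both zero on the negative axis. Then $g'(y_\alpha)>0$.

Theorem 3.6 gives convexity in the squared threshold. To make the square nearly linear, we apply it to the gauge
$$\tilde\psi(x)=\big(\rho\psi(x)+(b-1)|x|\big)/b$$
and later let $b\to\infty$. Define
$$V_j(\tau)=\mathbb P[\tilde\psi(U_{m+2j})\le e^\tau],\qquad\theta(t)=\log\frac{t+b-1}b,\qquad T=\theta(1+\delta).$$
Since $|Z|$ and $Z/|Z|$ are independent,
$$V_0(0)\le1-\alpha_m-A/m,\qquad\mathbb EV_0(T)=1-\alpha_m. \tag{8}$$
By (3), $V_j(\tau)=\mathbb EV_{j-1}(\tau+E_j/(2a_j))$ with independent standard exponential variables $E_j$. Put
$$L=\sum_{j=1}^k\frac{E_j}{2a_j},\qquad\zeta=L-\mathbb EL,\qquad H(\tau)=V_k(\tau-\mathbb EL)=\mathbb EV_0(\tau+\zeta).$$
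Note that $\mathbb E|\zeta|^i=O(m^{-i})$ for each $i$.

*Step 1: averaging a majorant of $H$.* Let $q$ be the density of $T$. In terms of $u=1/(be^\tau-b+1)$, which under $q$ has the law of $|Z|/\rho$,
$$q\propto u^m(1+(b-1)u)e^{-\rho^2u^2/2},\qquad\frac{du}{d\tau}=-u(1+(b-1)u).$$
This density extends smoothly by zero to $\mathbb R$, and
$$(\log q)'=(1+(b-1)u)(\rho^2u^2-m)-(b-1)u.$$
In every fixed $L^i(q)$, this derivative has norm $O(\sqrt m)$, and the next two have norm $O(m)$. Hence $\|q^{(i)}\|_1=O(m^{i/2})$ for $i\le3$, and $\int(q'')^2/q=O(m^2)$.

Put $\tilde q=q-\frac12(\mathbb E\zeta^2)q''$. Taylor's formula in $L^1$ gives $\|\mathbb E\tilde q(\cdot-\zeta)-q\|_1=O(m^{-3/2})$. The negative part of $\tilde q$ is at most $\frac14(\mathbb E\zeta^2)^2(q'')^2/q$, so its integral is $O(m^{-2})$. By (8), $1-\alpha_m=\int H\tilde q+O(m^{-3/2})$. Consequently, every measurable $\Theta$ with $H\le\Theta\le1$ satisfies
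$$1-\alpha_m\le\mathbb E\Theta(T)-\tfrac12(\mathbb E\zeta^2)\int\Theta q''+O(m^{-3/2}). \tag{9}$$
The middle term is always $O(1/m)$. Integration by parts shows that it is $O(m^{-3/2})$ if $\Theta$ has a Lipschitz constant bounded in $m$.

*Step 2: a tangent bound.* Let $r\ge0$ and $A'\in\mathbb R$ be constants, and put $v_m=1-\alpha_m-A'/m$. We claim that if $H(-r/m)\le v_m$ along a subsequence, then
$$4A'\le Q(r):=\sup_{x\ge\lambda_0\varphi(z)}\Big\{\Big(3-2c+\frac1b+4br\Big)x-\frac{g'(y_\alpha)}{g(y_\alpha)^2}x^2\Big\}<\infty. \tag{10}$$

Let $w(\tau)=(e^{2(\tau+r/m)}-1)/2$ and $y_m=G^{-1}(1-v_m)$, so that $y_m\to y_\alpha$. By Theorem 3.6, $G^{-1}(1-H)$ is a convex non-increasing function of $w$. It is at least $y_m$ at $w=0$. So for some $\ell_m\ge0$,
$$H(\tau)\le\Theta(\tau):=1-G\big(y_m-\ell_mw(\tau)\big)\qquad\text{for all }\tau.$$
By (7), the variable $W=w(T)$ satisfies
$$\mathbb EW=\frac{3-2c+1/b+4br+o(1)}{4bm},\qquad\mathbb EW^2=\frac{1+o(1)}{2b^2m},\qquad\mathbb E|W|^3=O(m^{-3/2}).$$
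Since $G'''$ is bounded,
$$\mathbb E\Theta(T)=v_m+g(y_m)\ell_m\mathbb EW-\tfrac12g'(y_m)\ell_m^2\mathbb EW^2+O(\ell_m^3m^{-3/2}). \tag{11}$$

We first show that $\ell_m$ is bounded. If $\ell_m\to\infty$ and $\ell_m=o(\sqrt m)$, then (11) gives $m(\mathbb E\Theta(T)-v_m)\to-\infty$, contradicting (9). If $\ell_m/\sqrt m\to\infty$, then $\mathbb E\Theta(T)\to1/2<1-\alpha$, which also contradicts (9).

If $\ell_m/\sqrt m$ has a finite positive limit, then $\ell_mW$ has a centred, non-degenerate normal limit. For $0<u<y_\alpha$,
$$\log\frac{g(y_\alpha+u)}{g(y_\alpha-u)}\ge2u\Big(\frac{k-1}{y_\alpha}-1\Big)>0,$$
and $g(y_\alpha-u)=0$ for $u\ge y_\alpha$. Hence $G(y_\alpha+u)+G(y_\alpha-u)>2\alpha$ for all $u>0$. So $\lim\mathbb E\Theta(T)<1-\alpha$, again contradicting (9).

We may therefore assume $\ell_m\to\ell<\infty$. Then $\Theta$ is uniformly Lipschitz, because $\Theta'=g(y_m-\ell_mw)(\ell_m+2\ell_mw)$ vanishes unless $\ell_mw\le y_m$. By (9) and (11), $4A'$ is at most the expression in braces in (10), evaluated at $x=g(y_\alpha)\ell/b$.

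It remains to bound this $x$ from below. Both $\delta$ and $\zeta$ tend to zero in probability. Thus for $1<t<t'$,
$$\gamma_m(tK_m)=\mathbb EV_0\big(\theta(t(1+\delta))\big)\le H(\theta(t'))+o(1)\le\Theta(\theta(t'))+o(1).$$
Let $m\to\infty$ and then $t'\downarrow t$. By (D), the function
$$t\mapsto1-G\big(y_\alpha-\ell(e^{2\theta(t)}-1)/2\big)$$
is at least $\Phi(tz)$ for $t\ge1$, and at least $2\Phi(t\bar z)-1$ in the symmetric case. Equality holds at $t=1$. Comparing derivatives there gives $x\ge\lambda_0\varphi(z)$, which proves (10).

*Step 3: removing the smoothing.* Let $\nu_m=V_1'(0)/V_1(0)$. By (3) and Theorem 3.6 with $j=k=1$,
$$V_0(0)=V_1(0)(1-\nu_m/m),\qquad V_1(\tau)\le V_1(0)\exp\big(\nu_m(e^{2\tau}-1)/2\big). \tag{12}$$

Suppose that $\nu_m\to\infty$. For large $m$, (12) gives $V_1(-4/m)\le V_1(0)e^{-3\nu_m/m}$. This is at most $e^{-3/2}$ if $\nu_m\ge m/2$, and at most $V_0(0)e^{-\nu_m/m}$ otherwise. By (8), for every fixed $A'$ we therefore have $V_1(-4/m)\le v_m$ eventually.

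Since $c_{1/2}<3$, we can apply Lemma A.2(i) to $\tilde\psi$ a further $k-1$ times, with $\varepsilon=3/m$ and $\beta=1-v_m$. For large $m$, each application moves $\tau$ by at most $2/m$. As $H\le V_k$, we get $H(-(2k+2)/m)\le v_m$. Then (10) gives $4A'\le Q(2k+2)$ for every $A'$, which is impossible.

Thus $\nu_m$ is bounded. By (12) and $V_1\le1$, there is a constant $C$ such that $V_1(\tau)\le V_1(0)(1+\nu_m\tau)+C\tau^2$ for all $\tau$. Hence
$$H(0)=\mathbb EV_1(\zeta-E_1/m)\le V_1(0)(1-\nu_m/m)+O(m^{-2})=V_0(0)+O(m^{-2}).$$
Applying (10) with $r=0$ and any $A'<A$ gives $4A\le Q(0)$.

Finally let $b\to\infty$ and $k\to\infty$. By the local central limit theorem, $y_\alpha=k-z\sqrt k+o(\sqrt k)$ and $\sqrt k\,g(y_\alpha)\to\varphi(z)$. Therefore
$$\frac{g'(y_\alpha)}{g(y_\alpha)^2}=\frac{k-1-y_\alpha}{y_\alpha\,g(y_\alpha)}\to\frac z{\varphi(z)}.$$
Substituting $x=\lambda\varphi(z)$ shows that $Q(0)\to4\mathcal A(\alpha,c;\lambda_0)$. ∎

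*Proof of Corollary 3.5.* Theorem 3.3(b) covers $\alpha\le10^{-4}$. On compact sets of larger levels we use Theorem 3.4. The sign of $\mathcal A(\alpha,0;\lambda_0)$ is that of $3-z_\alpha\lambda_0$, which gives the limit of $\alpha_m^*$. The symmetric lower bound in Theorem 3.4 gives the bound on $\limsup\alpha_m^{\rm sym}$.

With $h=\varphi/(1-\Phi)$ we have $z_\alpha\bar\lambda=\bar zh(\bar z)\cdot z_\alpha/h(z_\alpha)$. Both $xh(x)$ and $x/h(x)$ increase for $x>0$, so this product decreases in $\alpha$. At $\alpha=0.07$ it exceeds $3.07$, which gives the remaining bound. ∎

### A.5 Proof of Theorem 2.1

*Reduction to constant $\mu$.* By (1), all $t_R$ are positive. Identify the range of $\Pi$ with $\mathbb R^m$, and put $\vartheta=\Pi\mu/\sigma$. A false rejection is the event $\Pi X+\vartheta\in C$, where
$$C=\{x:\ \langle v,x\rangle>|x|\text{ for some }v\in\mathcal V\}.$$
Here $\mathcal V$ consists of the vectors $\pm\sqrt{m-c}\,\Pi\mathbf 1_R/(t_R|R|^{1/2})$ for which $H_R$ is true, with only the plus sign in the one-sided case. In both cases $\langle v,\vartheta\rangle\le0$ for all $v\in\mathcal V$.

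Suppose $\vartheta\ne0$. Fix $x\perp\vartheta$ and let $J=\{t:x+t\vartheta/|\vartheta|\in C\}$. If $t\ge0$ lies in $J$, then $[-t,t]\subset J$. So $J$ is the disjoint union of a symmetric interval, possibly empty, and a subset of $(-\infty,0)$. Neither set has more mass under $\mathcal N(|\vartheta|,1)$ than under $\mathcal N(0,1)$. Integrating over $x$ shows that the FWER is at most $\mathbb P[\Pi X\in C]$.

Let $K=\{x:|S_R(x)|\le t_R\text{ for all }R\}$ within the range of $\Pi$, and let $\alpha'=\mathbb P[\Pi X\notin K]$. We have shown that the FWER is at most $\mathbb P[\sqrt{m-c}\,U_m\notin K]$, and (F) gives $\alpha'\le\alpha$. Cases 1 and 3 now follow from Theorem 3.3(a) and Corollary 3.5.

*Case 2.* We show that the gain from estimating the baseline covers the loss in Theorem 3.3(c). We may assume $\alpha'>0$, since otherwise $K=\mathbb R^m$. Put $z'=z_{\alpha'}$ and
$$F(u,v)=\mathbb P\big[-t_R-|R|^{1/2}v\le S_R(\Pi X)\le t_R+|R|^{1/2}u\ \text{ for all }R\big],$$
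omitting the lower constraints in the one-sided case.

By (E), $\Phi^{-1}\circ F$ is concave, and it is finite near the origin. Hence $F(u,v)\le\Phi(z'+b_1u+b_2v)$ for some $b_1,b_2$. Each $S_R$ is 1-Lipschitz and $|R|\ge16$, so (I) gives $F(u,u)\ge\Phi(z'+4u)$ for $u>0$. Thus $b_1+b_2\ge4$. In the one-sided case $b_2=0$. In the two-sided case $F(u,v)=F(v,u)$, and we may take $b_1=b_2\ge2$.

Since $F$ is a joint distribution function, or does not depend on $v$,
$$F(-x,x)\le F(-x,0)+F(0,x)-F(0,0)\qquad\text{for all }x.$$
The mean $\bar X\sim\mathcal N(0,1/N)$ is independent of $\Pi X$. So (1) gives
$$1-\alpha\le\mathbb EF(-\bar X,\bar X)\le\sum_{i=1}^2\Phi\Big(\frac{z'}{\sqrt{1+b_i^2/N}}\Big)-\Phi(z').$$
We have $1-(1+x)^{-1/2}\ge2x/(4+3x)$ for $x\ge0$, and $z'\varphi(z')\ge2.24\,\alpha'$ because $\alpha'\le0.1$. Hence
$$\alpha-\alpha'\ge z'\varphi(z')\sum_{i=1}^2\frac{2b_i^2}{4N+3b_i^2}\ge2.24\,\alpha'\min\Big(\frac4{N+3},\frac8{N+12}\Big)=\frac{8.96\,\alpha'}{N+3},$$
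where we used $N\ge16$. With $\log(1+x)\ge2x/(2+x)$ we conclude that
$$\log\frac\alpha{\alpha'}\ge\frac{8.96}{N+7.48}\ge\frac{6.25}{N+2.5}=\frac{6.25}{m+3.5}.$$
Theorem 3.3(c), applied at level $\alpha'$, now bounds the FWER by $\alpha$. ∎
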